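# Sharp limits for the estimation of marginal structural models with continuous and multi-valued time-varying treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ theory for marginal structural models with flexibly estimated nuisance parameters assumes bounded inverse probability weights. This assumption fails in the usual models for continuous treatments. We determine the minimax risk for a linear marginal structural model without it, up to constants that do not depend on the sample size, the number of time points, or the size of the weights. We also give a necessary and sufficient condition for root-$n$ estimability, and an estimator that attains the efficiency bound of the correctly specified model.

When treatments and covariates are driven by Gaussian noise, the answer depends on one number, the gain $\gamma$ from covariate noise to treatment. The optimal rate is $n^{-\min\{1/2,\,1/(1+\gamma^2)\}+o(1)}$, even with a correct model and a known treatment mechanism. For $\gamma<1$, the nuisance rate required for root-$n$ inference is $n^{-(1+\gamma^2)/4}$ instead of $n^{-1/4}$. With unstable covariate dynamics, the required sample size is doubly exponential in the number of time points.

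## 1 Introduction

A marginal structural model describes the mean counterfactual outcome $E[Y(\bar a)]$ as a parametric function of the treatment history $\bar a=(a_1,\dots,a_\tau)$ (Robins, 2000). It is usually fitted with weights $\lambda(\bar A)/G$, where $G$ is the product of the treatment densities and the numerator $\lambda$ is the marginal density of $\bar A$ (Robins et al., 2000). Martin, Santacatterina and Díaz (2024) gave a doubly robust estimator for treatments of any type. It targets the projection of $E[Y(\bar a)]$ onto the model under a fixed $\lambda$ (Neugebauer and van der Laan, 2007). They prove that it is efficient for this projection if the weights are bounded and the nuisance estimators converge faster than $n^{-1/4}$. Two questions remain.

First, the weights for continuous treatments are seldom bounded. In the normal linear treatment model with normal confounders, they are unbounded for every choice of $\lambda$. Martin et al. report difficulty with products of estimated densities and regard it as a numerical problem. It is not known when a better algorithm can remove the difficulty and when no estimator can.

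Second, when the model is correct, every numerator identifies the same parameter, and so do signed numerators. The efficient choice solves an integral equation (Robins, 2000). For binary treatments, the direct solution of such equations inverts a matrix indexed by all $2^\tau$ regimes (e.g., Tchetgen Tchetgen et al., 2018, §5). It is not known how far this freedom can compensate for poor overlap.

The closest optimality results concern one time point and a fixed target. Khan and Tamer (2010) showed that poor overlap can preclude root-$n$ estimation of an average treatment effect. Ma et al. (2022) found the finite-sample minimax risk for a known treatment mechanism without covariates. Jin and Syrgkanis (2024), building on Balakrishnan et al. (2023), showed that the product of nuisance errors is unavoidable under bounded weights. Dorn (2025) gave sufficient nuisance rates under weak overlap. For several time points, variances are known to grow exponentially in $\tau$ (e.g., Kallus and Uehara, 2020), but a variance calculation does not give the best attainable rate.

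In this article we answer both questions for linear models. Theorem 1 gives the minimax risk for any number of time points, with estimated nuisance parameters. Theorems 2 and 3 characterize root-$n$ estimability and give an efficient estimator. Theorem 4 evaluates the risk for linear and nonlinear systems with Gaussian noise.

Our arguments draw on the duality between estimation and testing for linear functionals (Donoho and Liu, 1991) and on random-sign lower bounds (Robins et al., 2009). We also use the martingale argument behind Fefferman's inequality (Garsia, 1973), which removes the dependence on $\tau$. The main additional difficulty in the lower bound is that every alternative must satisfy the structural model exactly at a continuum of regimes.

## 2 Notation and statement of the problem

We observe $n$ independent copies of $Z=(L_1,A_1,\dots,L_\tau,A_\tau,Y)\sim P$, with components in standard Borel spaces. Write $P_n$ for the empirical mean, $H_t=(\bar A_{t-1},\bar L_t)$, and $H_{\tau+1}=Z$. Conditioning on $(H_0,A_0)$ is vacuous.

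Let $g_t$ be the density of $A_t$ given $H_t$ with respect to a $\sigma$-finite measure, and let $\nu$ be the product of these measures. Put $G=\prod_t g_t(A_t\mid H_t)$. We write $E_{\bar a}$ for expectation under the g-formula law of regime $\bar a$, so that

$$E[f]=\int E_{\bar a}[Gf]\,d\nu(\bar a).\tag{1}$$

Under sequential randomization, $\theta(\bar a)=E_{\bar a}[Y]$ equals $E[Y(\bar a)]$. Let $\mu$ and $\varsigma^2$ be the mean and variance of $Y$ given $(\bar A,\bar L)$.

**Definition 1 (Targets and numerators).** We consider two problems. In both, $\psi=\int h\theta\,d\nu$ for every $h$ in a set $\mathcal H$ of admissible numerators.

- *Correct model.* We assume $\theta=\beta\cdot\phi$ almost everywhere on a set $\mathcal A^*$ of regimes, where the features $\phi$ are bounded and linearly independent. The target is $\psi=c\cdot\beta$ with $c\ne0$. The set $\mathcal H$ consists of all $h\in L^1(\nu)$ that vanish off $\mathcal A^*$ and satisfy $\int h\phi\,d\nu=c$.
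- *Projection.* There is no restriction on $\theta$, and $\mathcal H=\{h_\Lambda\}$ for a given $h_\Lambda\in L^1(\nu)$. This covers each coefficient of a linear working model in Martin et al. (2024).

Let $P_0$ be a fitted law, obtained from a separate sample and treated as fixed. Its quantities carry the index $0$, and $\|\cdot\|_p$ is the $L^p(P_0)$ norm. Factor $dP/dP_0=xy$, where $x=G/G_0$ and $y$ is the product of the density ratios for the conditional laws of $L_1,\dots,L_\tau,Y$.

**Definition 2 (Nuisance errors).** Fix $B\ge2$, $n^{-1/2}\le\epsilon\le1$ and $0\le\delta\le1$. Let $\mathcal N$ be the set of laws with

$$0<x\le B,\qquad 0\le y\le B,\qquad \|x-1\|_2\le\delta,\qquad\|y-1\|_2\le\epsilon .$$

The minimax risk is $\mathcal R_n=\inf_{\hat\psi}\sup_P E|\hat\psi-\psi|$. The supremum is over the laws in $\mathcal N$ that satisfy the model, if one is imposed.

Thus $\delta$ is the error of the fitted treatment mechanism, and $\epsilon$ is the error of the fitted covariate and outcome mechanisms. Both are measured under the observational distribution, where learning algorithms control their error. A known treatment mechanism has $\delta=0$. Write $e_-=\min(\epsilon,\delta)$ and $e_+=\max(\epsilon,\delta)$.

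**Assumption 1 (Bounded, noisy outcome).** Under $P_0$, we have $|Y|\le1$, $G_0>0$ and $\varsigma_0^2\ge\sigma^2>0$.

**Assumption 2 (Atoms).** Under $P_0$, the law of $\bar L$ in each regime has no atoms. Given $H_\tau$, no value of $A_\tau$ has probability above $1-\pi$, where $\pi>0$.

Assumption 2 is used only for lower bounds with $\delta>n^{-1/2}$. One continuous covariate suffices for its first part, and a continuous treatment gives $\pi=1$.

## 3 Weighting and doubly robust estimation with a general numerator

For a weight $w(\bar A,\bar L)$, define

$$\mathsf S(w)=\sum_{t=0}^{\tau}\big\{E[wY\mid H_{t+1}]-E[wY\mid H_t,A_t]\big\}.$$

This requires one backward pass of sequential regressions. For $w=\lambda\phi/G$, it is the centered transformation $\mathsf D_1-\mathsf U_1$ of Martin et al. (2024).

Choose a numerator $h$ and split its weight as $h/G_0=w_1+w_2+w_3$, with $w_2\in L^2$ and $w_3\in L^\infty$. The three parts represent extreme, large and moderate weights. We discard the first and set

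$$\hat\psi=\int h\theta_0\,d\nu+P_n\mathsf S_0(w_2+w_3).\tag{2}$$

**Lemma 1 (First-order expansion, uniformly in $\tau$).** *Under Assumption 1, every $P\in\mathcal N$ satisfies*

$$E\hat\psi-\int h\theta\,d\nu=-E_0[w_1Y(y-1)]+\mathsf R(w_2)+\mathsf R(w_3),$$

*where $\mathsf R(w)=E_0[(x-1)(y-1)\mathsf S_0(w)]$ and*

$$|\mathsf R(w)|\le\min\{Be_-\|w\|_2,\ 2\epsilon\delta\|w\|_\infty\}.$$

Optimizing over the numerator and the split leads to the convex program

$$\mathsf K_n=\inf\Big\{\|w_1\|_1+(n^{-1/2}+e_-)\|w_2\|_2+n^{-1/2}\|w_3\|_2+\epsilon\delta\|w_3\|_\infty\Big\},\tag{3}$$

where the infimum is over $h\in\mathcal H$ and $w_1+w_2+w_3=h/G_0$. The program depends only on the fit, the target and $(n,\epsilon,\delta)$.

## 4 Minimax and efficiency theory

No procedure improves on (2) by more than a constant factor.

**Theorem 1 (Minimax risk).** *Under Assumption 1, the root mean squared error of (2) for $\int h\theta\,d\nu$ is at most $B$ times the objective in (3), for every $P\in\mathcal N$. If $P_0$ also satisfies Assumption 2 and the model, when one is imposed, then*

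$$\frac{\pi\sigma^2}{250}\,\mathsf K_n\ \le\ \mathcal R_n\ \le\ B\,\mathsf K_n .$$

*For $\delta\le n^{-1/2}$, this holds with $\pi=1$ and without Assumption 2.*

To evaluate $\mathsf K_n$, call a bounded function $d(\bar A,\bar L)$ *compatible* if $\int h\,E_{0,\bar a}[d]\,d\nu$ takes the same value $\psi(d)$ for all $h\in\mathcal H$. In the correct model, this means $E_{0,\bar a}[d]=b\cdot\phi(\bar a)$ on $\mathcal A^*$ for some $b$, and then $\psi(d)=c\cdot b$.

By (1), $\psi(d)=E_0[(w_1+w_2+w_3)d]$. Hölder's inequality therefore gives, for compatible $d$ with $|d|\le1$,

$$\mathsf K_n\ge\psi(d)\quad\text{if}\quad \|d\|_2\le n^{-1/2},\quad\text{or if}\quad \|d\|_2\le e_-\ \text{ and }\ \|d\|_1\le\epsilon\delta.\tag{4}$$

For $\delta=0$ this yields a rule for choosing the numerator. Let $w_3$ be $h/G_0$ truncated to $[-M,M]$, where $h\in\mathcal H$, and let $w_2=0$. Suppose that $M=\sqrt n\|w_3\|_2$ and that the mean truncated weight $E_{0,\bar a}[w_3]$ is linear in $\phi(\bar a)$ on $\mathcal A^*$. Then this choice minimizes (3), because $d=w_3/M$ satisfies (4) and $\psi(d)$ equals the objective.

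**Example (The model can change the rate).** Let $\tau=1$ and $\delta=0$. Take $L$ uniform on $(0,1)$ and $A\mid L\sim N(0,L)$. Suppose $\theta$ is linear on $[-1,1]$, and let $\psi$ be its slope.

Use $h(a)=3a/(2b^3)$ on $[-b,b]$ and discard the weights with $L<b^2$. The objective is $O(b+(nb^3)^{-1/2})$, so $\mathcal R_n=O(n^{-1/5})$.

In contrast, every nonzero projection has risk at least of order $1/\log n$. To see this, apply (4) to $d=\operatorname{sign}(h_\Lambda)\,1\{|A|>a_0,\ L<a_0^2/(2\log n)\}$ for a small $a_0>0$.

We now turn to the root-$n$ case. With the convention $1/\infty=0$, define

$$v(\bar a)=E_{\bar a}[\varsigma^2/G],\qquad \mathsf J=\int_{\mathcal A^*}\frac{\phi\phi^\top}{v}\,d\nu,\qquad \mathsf Vh(\bar a)=E_{\bar a}[Y\,\mathsf S(h/G)].$$

Let $\mathbb H$ be $L^2(v\,d\nu)$ on $\mathcal A^*\cap\{v<\infty\}$, with its elements extended by zero. Operations on vector-valued functions are coordinatewise.

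**Theorem 2 (Root-$n$ estimability and efficiency bound).** *Let $P=P_0$ satisfy Assumption 1 and the model, when one is imposed.*

*(i) Let $\delta=0$. In the correct model, $\sqrt n\,\mathcal R_n$ is bounded if $c$ lies in the range of $\mathsf J$, and tends to infinity otherwise. For a projection, the corresponding criterion is $\int h_\Lambda^2v\,d\nu<\infty$.*

*(ii) In the correct model with $\mathsf J$ invertible, the equation $\mathsf Vh=\phi$ has a unique solution $h^*$ in $\mathbb H$. The iteration*

$$h\ \leftarrow\ h+\sigma^2(\phi-\mathsf Vh)/v\tag{5}$$

*contracts to $h^*$ by a factor of at most $1-\sigma^2$ per step.*

*(iii) In the setting of (ii), put $\mathsf I=\int h^*\phi^\top d\nu$. Relative to submodels with bounded scores, the efficient influence function for $\beta$ is $\mathsf I^{-1}\mathsf S(h^*/G)$. Its variance is $\mathsf I^{-1}$, and $\sigma^2\mathsf J\preceq\mathsf I\preceq\mathsf J$.*

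The equation in (ii) is that of Robins (2000), and successive approximation is a standard way to treat such equations (van der Laan and Robins, 2003). The point here is that division by $v$ makes the contraction factor independent of $\tau$, of the number of treatment levels, and of the size of the weights. The explicit numerator $\phi/v$, a longitudinal analogue of the weights of Crump et al. (2009), is already within a factor $\sigma^{-2}$ of the efficient variance.

## 5 Construction of an efficient and asymptotically normal estimator

Given a fit $P_0$, proceed as follows.

1. Starting from zero, perform $k_n$ steps of (5) under $P_0$.
2. Truncate the coordinates of the result to $[-\ell_n,\ell_n]$, and call this function $h_n$.
3. Set
$$\hat\beta=\Big(\int h_n\phi^\top d\nu\Big)^{-1}\Big\{\int h_n\theta_0\,d\nu+P_n\mathsf S_0(h_n/G_0)\Big\}.$$

**Theorem 3 (Weak convergence of $\hat\beta$).** *Fix a law $P$ satisfying Assumption 1 and the model, with $\mathsf J$ invertible. Consider a sequence of fits satisfying Assumption 1 for which $P\in\mathcal N$, $x,y\ge1/B$, and $\epsilon,\delta\to0$. The fits need not satisfy the model. Let $k_n,\ell_n\to\infty$. If, for some $p\in[2,\infty]$,*

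$$\|h_n/G_0\|_p\;e_-\,e_+^{\,1-2/p}=o(n^{-1/2}),\tag{6}$$

*then $\sqrt n(\hat\beta-\beta)\rightsquigarrow N(0,\mathsf I^{-1})$.*

For bounded weights, (6) is the familiar condition $\epsilon\delta=o(n^{-1/2})$. The next section shows that the stronger requirement for unbounded weights cannot be avoided.

## 6 Application to Gaussian treatments

Consider the system

$$L_t=f_t(H_{t-1},A_{t-1})+\xi_t,\qquad A_t=m_t(H_t)+\omega_t,\tag{7}$$

where $f_t,m_t$ are Lipschitz and $\xi_t,\omega_t$ are independent standard normal vectors. Other fixed nonsingular noise covariances reduce to this case by a linear change of units. The outcome may depend on the entire history.

Let $\omega(\bar a,\xi)$ be the treatment noise needed to follow regime $\bar a$ when the covariate noise is $\xi$. Define the *gain*

$$\gamma=\lim_{R\to\infty}R^{-1}\max_{|\xi|\le R}|\omega(\bar a,\xi)|.$$

We assume that this limit exists. It does not depend on $\bar a$, because $\omega$ is Lipschitz.

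**Theorem 4 (Sharp threshold and rates).** *Let $P_0$ satisfy (7), Assumption 1 and the correct model, with $\mathcal A^*$ bounded. Put $\alpha=1/(1+\gamma^2)$. Uniformly in $\epsilon$ and $\delta$,*

$$\mathcal R_n=n^{o(1)}\times\begin{cases}n^{-1/2}+e_-\,e_+^{\,2\alpha-1},&\gamma\le1,\\[2pt] n^{-\alpha}+e_-^{\,2\alpha},&\gamma\ge1.\end{cases}$$

*Moreover, $\mathsf J$ is invertible if $\gamma<1$ and is zero if $\gamma>1$. For bounded $h$ supported on $\mathcal A^*$, we have $h/G_0\in L^p(P_0)$ whenever $p\ge1$ and $(p-1)\gamma^2<1$.*

For $\gamma>1$, no estimator is uniformly root-$n$ consistent, even with a correct model and a known treatment mechanism. The nuisance errors also cease to multiply: only the better of the two fits affects the exponent.

For $\gamma<1$ and $\epsilon=\delta=n^{-u}$, root-$n$ estimation is impossible when $u<(1+\gamma^2)/4$. Conversely, suppose that $u>(1+\gamma^2)/4$ and that the law $P$ in Theorem 3 follows (7). Then (6) holds with $\ell_n=\log n$, so $\hat\beta$ is efficient. Thus the $n^{-1/4}$ rule fails for every positive gain.

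If $f_t$ and $m_t$ are affine, then $\omega(\bar a,\xi)=X(\bar a)-\Gamma\xi$ for a matrix $\Gamma$ and an affine map $X$ with unit Jacobian. The gain is the largest singular value of $\Gamma$. Let $\varphi_\Sigma$ denote the $N(0,\Sigma)$ density.

**Proposition 1 (Linear systems).** *In the setting of Theorem 4, let the system be affine and let $\delta=0$.*

*(i) The risk is $O(n^{-1/2})$ if and only if $\gamma<1$. In that case,*

$$1/E_{0,\bar a}[1/G_0]=\det(I-\Gamma\Gamma^\top)\,\varphi_{I-\Gamma\Gamma^\top}(X(\bar a)).$$

*(ii) The stabilized numerator is $\varphi_{I+\Gamma\Gamma^\top}(X(\bar a))$. Its weight has finite variance if and only if $\gamma^2<1/3$.*

*(iii) Let $D=\sup\{c\cdot b:|b\cdot\phi|\le1\text{ a.e. on }\mathcal A^*\}$, which bounds the risk of the estimator $\hat\psi=0$. For every $\tau$ and every $n\le\exp(\gamma^2/5)$, we have $\mathcal R_n\ge\sigma^2D/500$.*

Stabilized weights add the explained covariance $\Gamma\Gamma^\top$ to the noise covariance, whereas the nearly efficient numerator subtracts it. Up to a factor depending only on $\sigma$, the study carries the information of a randomized trial of size $n\det(I-\Gamma\Gamma^\top)$ that assigns treatment from this narrower law.

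At a single time point with a scalar treatment, $\gamma^2=R^2/(1-R^2)$, where $R^2$ is the fraction of treatment variance explained by the covariates. Stabilized weights have infinite variance from $R^2=1/4$. Root-$n$ estimation remains possible until $R^2=1/2$.

Weak confounding can also accumulate over time. Consider

$$L_t=\rho L_{t-1}+bA_{t-1}+\xi_t,\qquad A_t=kL_t+\omega_t,\qquad k\ne0,$$

for which $\Gamma_{ts}=k\rho^{t-s}$ when $s\le t$.

- If $|\rho|<1$, the gain increases to $|k|/(1-|\rho|)$ as $\tau$ grows. Root-$n$ estimation therefore fails at a finite horizon whenever $|k|+|\rho|>1$.
- For $k=0.2$, $\rho=0.9$ and $b=0$, the covariate explains less than 18% of the treatment variance at every visit. Yet applying $\Gamma$ to a constant vector shows that $\gamma>1$ by $\tau=12$.
- If $|\rho|>1$, as when treatment is titrated to control an unstable process, then $\gamma\ge|k||\rho|^{\tau-1}$. By part (iii), accurate estimation requires a sample size doubly exponential in $\tau$.

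## 7 Discussion

The instability of weights for continuous time-varying treatments has an avoidable part and an unavoidable part. In linear Gaussian systems with $1/3\le\gamma^2<1$, it comes from the conventional numerator, and a different numerator restores root-$n$ inference. For $\gamma\ge1$, it reflects a lack of information that no method of estimating the weights can repair.

Our results have limitations. We treat linear structural models and bounded outcomes. The nuisance errors are aggregated over time, so we do not give the minimax risk for a separate error level at each visit. The bound $B$ on the likelihood ratios strengthens the lower bounds but restricts the upper bounds, since it requires the fit to capture the tails up to a constant factor. Finally, expectations under the fit are treated as exact, and we have not studied numerical performance.

# Supplementary Material

## A First-order expansion (Lemma 1)

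Reveal $L_1,A_1,\dots,Y$ one at a time, and let $\Delta_k$ denote the $k$th martingale difference under $P_0$. Let $\Pi=\sum_{k\text{ odd}}\Delta_k$. This is an orthogonal projection, and $\mathsf S_0(w)=\Pi(wY)$. Hence $\|\mathsf S_0(w)\|_2\le\|w\|_2$.

The martingale $x_k$ generated by $x$ moves only at even steps. The martingale generated by $y$ moves only at odd steps. Thus $\Pi(x-1)=0$ and $\Pi(y-1)=y-1$. Expanding $xy-1=(x-1)+(y-1)+(x-1)(y-1)$ gives

$$E[\mathsf S_0(w)]=E_0[wY(y-1)]+\mathsf R(w).$$

Since $\theta(\bar a)=E_{0,\bar a}[Yy]$, identity (1) gives $\int h(\theta-\theta_0)\,d\nu=E_0[(h/G_0)Y(y-1)]$. Subtraction proves the expansion.

The first bound on $\mathsf R$ follows from Cauchy–Schwarz, because $|x-1|,|y-1|\le B$.

For the second, $(x_k-1)(y_k-1)$ is a martingale whose odd increments are $(x_{k-1}-1)\Delta_ky$. With $F=wY$, it follows that

$$|\mathsf R(w)|=\Big|\sum_{k\text{ odd}}E_0[(x_{k-1}-1)\,\Delta_ky\,\Delta_kF]\Big|\le\epsilon\Big\{\sum_kE_0[(x_{k-1}-1)^2(\Delta_kF)^2]\Big\}^{1/2}.$$

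Let $M_j=\max_{i\le j}(x_i-1)^2$, so that $M_0=0$. The sum in braces is at most

$$\sum_jE_0\Big[(M_j-M_{j-1})\sum_{k>j}(\Delta_kF)^2\Big]\le\|F\|_\infty^2\,E_0[M_{2\tau+1}]\le4\delta^2\|w\|_\infty^2 .$$

The first inequality conditions on the first $j$ variables, and the second is Doob's inequality. ∎

## B Minimax risk (Theorem 1)

The variance of (2) is at most $B^2\|w_2+w_3\|_2^2/n$. Adding its square root to the bias bound in Lemma 1 proves the upper bound.

For the lower bound, all expectations are under $P_0$ unless indicated, and we drop the index $0$.

**Step 1: a least favorable direction.** Write

$$\|w_1\|_1=\max_{|d|\le1}E[(h/G-w_2-w_3)d].$$

The unit ball of $L^\infty$ is convex and weak-* compact. The resulting objective is affine and weak-* continuous in $d$, and convex and norm-continuous in $(h,w_2,w_3)$. Sion's (1958) minimax theorem therefore allows us to exchange the infimum in (3) with the maximum.

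At a maximizer $d$, the inner infimum is finite. Since $\mathcal H$ is affine and $w_2,w_3$ can be rescaled, $d$ is compatible, $\psi(d)=\mathsf K_n$, and

$$\|d\|_2\le n^{-1/2}+e_-,\qquad E[wd]\le n^{-1/2}\|w\|_2+\epsilon\delta\|w\|_\infty\quad\text{for all bounded }w.\tag{8}$$

If $\|d\|_2\le2n^{-1/2}$, set $d_1=d$ and $d_2=0$. This case always occurs when $\delta\le n^{-1/2}$.

Otherwise $e_->n^{-1/2}$. Truncate $d$ at the level $t>0$ for which the truncation $d_1$ has norm $n^{-1/2}$, and put $d_2=d-d_1$. Taking $w=d_1$ in (8) gives $n^{-1}+t\|d_2\|_1\le n^{-1}+t\epsilon\delta$. In both cases,

$$|d_1|,|d_2|\le1,\qquad\|d_1\|_2\le2n^{-1/2},\qquad\|d_2\|_2\le2e_-,\qquad\|d_2\|_1\le\epsilon\delta .$$

Put $\eta=\pi\sigma^2/100$ and $\chi=(Y-\mu)/\varsigma^2$. Then $|\chi|\le2/\sigma^2$. Given $(\bar A,\bar L)$, the variable $\chi$ has mean zero and variance at most $\sigma^{-2}$, and $Y\chi$ has mean one.

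Define $dP_1=(1+\eta d_1\chi)\,dP_0$. Its chi-squared divergence from $P_0$ is at most $4\eta^2/(n\sigma^2)$, so

$$\mathrm{TV}(P_1^n,P_0^n)\le0.02.\tag{9}$$

If $d_2=0$, then $P_1$ lies in $\mathcal N$, satisfies the model, and shifts the target by $\eta\mathsf K_n$. The two-point bound completes the proof in this case, with $\pi=1$ and without Assumption 2. It remains to conceal the contribution of $d_2$ by perturbing the treatment mechanism.

**Step 2: factorization.** Define

$$u_+=\min\{1,(|d_2|e_+/e_-)^{1/2}\},\qquad u_-=\max\{|d_2|,(|d_2|e_-/e_+)^{1/2}\}.$$

These functions take values in $[0,1]$, have product $|d_2|$, and satisfy $\|u_\pm\|_2\le\sqrt5\,e_\pm$. Relabel them $u_A,u_Y$ so that $\|u_A\|_2\le\sqrt5\,\delta$ and $\|u_Y\|_2\le\sqrt5\,\epsilon$.

**Step 3: alternatives that satisfy the model exactly.** Take nested finite partitions of the spaces of $\bar l$ and $\bar a$ that separate points in the limit. All limits below are along these partitions, with $n$ fixed. Assign independent fair signs to the product cells, and let $\zeta$ be the sign of the cell containing $(\bar A,\bar L)$. Write $E_\zeta$ for expectation over all signs.

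Multiply the last treatment density by

$$x=1+\tfrac14\{\zeta u_A-E[\zeta u_A\mid H_\tau]\}.$$

For every choice of signs this gives a conditional density, with $1/2\le x\le3/2$ and $\|x-1\|_2\le\delta$.

At a fixed point $(\bar a,\bar l)$, the function $x$ is affine in the sign of that point's cell. Let $s$ be the coefficient and $x_\pm$ the two values. By dominated convergence and Assumption 2,

$$s\to\tfrac14u_A\{1-P_0(A_\tau=a_\tau\mid H_\tau)\}\ge\pi u_A/4 .$$

Consequently $\kappa:=E_\zeta[-\zeta/x]=E_\zeta[s/(x_+x_-)]$ satisfies $\liminf\kappa\ge\pi u_A/9$.

Set $f=d_2/\kappa$ where $\kappa\ge\pi u_A/10>0$, and $f=0$ elsewhere. The function $f$ does not depend on the signs, and $|f|\le10u_Y/\pi$. At each point, $f\kappa=d_2$ eventually. Define

$$r(\bar a)=E_{\bar a}[d_2+\zeta f/x],\qquad y=1+\eta\{d_1-\zeta f/x+r(\bar A)\}\chi,$$

and multiply the conditional law of $Y$ by $y$. Call the resulting law $P_\zeta$. We have $|r|\le21/\pi$, and hence

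$$|y-1|\le0.84,\qquad\|y-1\|_2\le(\eta/\sigma)\{2n^{-1/2}+45\epsilon/\pi+\|r\|_2\}.$$

Thus $P_\zeta\in\mathcal N$ whenever $\|r\|_2\le\epsilon$. By the definition of $r$, the change in $\theta(\bar a)$ is exactly $\eta E_{\bar a}[d]$. Every $P_\zeta$ therefore satisfies the model and shifts the target by $\eta\mathsf K_n$.

**Step 4: the correction $r$ vanishes.** Put $\Psi=d_2+\zeta f/x$. This function is uniformly bounded, and $E_\zeta\Psi=d_2-f\kappa\to0$ pointwise. Its values at points in different covariate cells are independent.

Under any regime, two independent covariate histories eventually lie in different cells almost surely, because their law has no atoms. Writing $r^2$ as a double integral and applying dominated convergence gives $E_\zeta\|r\|_2^2\to0$.

**Step 5: indistinguishability.** Deleting $r$ from $y$ leaves a probability density. By Step 4, this changes the mixture $E_\zeta P_\zeta^n$ by $o(1)$ in total variation. After the deletion, the density of one observation relative to $P_0$ is

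$$x(1+\eta d_1\chi)-\eta\zeta f\chi .$$

It is bounded by $4$, and its mean over the signs is $1+\eta d_1\chi$.

When the $n$ observations lie in distinct covariate cells, their densities depend on disjoint sets of signs. The mixture density then equals that of $P_1^n$. This event has probability tending to one, so $\mathrm{TV}(E_\zeta P_\zeta^n,P_1^n)\to0$. The same holds after conditioning the signs on $\|r\|_2\le\epsilon$.

Le Cam's inequality for $P_0^n$ and this mixture, together with (9), gives

$$\mathcal R_n\ge\tfrac12\eta\mathsf K_n(1-0.02)\ge\pi\sigma^2\mathsf K_n/250 .\qquad∎$$

## C Root-$n$ estimability and efficiency bound (Theorem 2)

Jensen's inequality gives $\int v^{-1}d\nu\le\sigma^{-2}\int E_{\bar a}[G]\,d\nu=\sigma^{-2}$. Hence $\phi/v\in\mathbb H$, and $\mathbb H$ embeds continuously in $L^1(\nu)$. The last term of $\mathsf S(h/G)$ is $h(Y-\mu)/G$, so orthogonality gives

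$$\int h^2v\,d\nu\le\|\mathsf S(h/G)\|_2^2\le\|h/G\|_2^2\le\sigma^{-2}\int h^2v\,d\nu.\tag{10}$$

**(i)** If some $h\in\mathcal H$ has $h/G\in L^2$, then $\mathsf K_n=O(n^{-1/2})$.

Conversely, suppose $\sqrt n\,\mathsf K_n$ is bounded along a subsequence. Then there are $h_n\in\mathcal H$ and a bounded sequence $w_n$ in $L^2$ with $\|h_n/G-w_n\|_1\to0$. A weak $L^2$ limit point of $w_n$ is a weak $L^1$ limit point of $h_n/G$. The set $\{h/G:h\in\mathcal H\}$ is convex and closed in $L^1$, so it contains this limit.

By Theorem 1, the criterion is therefore that some $h\in\mathcal H$ has $\int h^2v\,d\nu<\infty$. In the correct model, if $c=\mathsf Jb$ we may take $h=b\cdot\phi/v$. If such an $h$ exists and $\mathsf Jb=0$, then $b\cdot\phi$ vanishes on the support of $h$, so $c\cdot b=0$. Thus $c$ lies in the range of $\mathsf J$.

**(ii)** Since $\Pi$ is a projection, $\int h'\mathsf Vh\,d\nu=E[\mathsf S(h'/G)\mathsf S(h/G)]$. By (10), $v^{-1}\mathsf V$ is self-adjoint on $\mathbb H$ with spectrum in $[1,\sigma^{-2}]$. This proves (ii). It also gives $\operatorname{Var}\mathsf S(h^*/G)=\mathsf I$ and $\sigma^2\mathsf J\preceq\mathsf I\preceq\mathsf J$.

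**(iii)** Along a submodel with bounded score $s$, the derivative of $\theta(\bar a)$ is $E_{\bar a}[Y\Pi s]$. Integration against $h^*$ gives $\mathsf I\dot\beta=E[\mathsf S(h^*/G)s]$. So the stated function is a gradient. It remains to show that $s^*=b\cdot\mathsf S(h^*/G)$ is a limit of scores within the model, for each $b$.

Choose bounded $s_k$ in the range of $\Pi$ with $s_k\to s^*$ in $L^2$. Let $r_k=b\cdot\phi-E_{\bar a}[Ys_k]$ on $\mathcal A^*$, and zero elsewhere. This function is bounded. On $\mathcal A^*\cap\{v<\infty\}$ it equals $E_{\bar a}[Y(s^*-s_k)]$, so Cauchy–Schwarz gives

$$\int r_k^2/v\,d\nu\le\sigma^{-2}\|s^*-s_k\|_2^2\to0 .$$

Let $p(\bar a)=E_{\bar a}[G]$ and $q=\min(p/G,N)$, where $N\ge1$. Markov's inequality gives $E_{\bar a}[q]\ge1/4$. Therefore

$$s=s_k+(Y-\mu)\,r_k\,q/E_{\bar a}[\varsigma^2q]$$

is bounded and lies in the range of $\Pi$. It satisfies $E_{\bar a}[Ys]=b\cdot\phi$ on $\mathcal A^*$. For small $\eta$, the laws $(1+\eta s)P$ have the same treatment mechanism as $P$ and satisfy the model exactly. Finally, by dominated convergence,

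$$\|s-s_k\|_2^2\le\int\frac{r_k^2\,p}{E_{\bar a}[\varsigma^2q]}\,d\nu\ \longrightarrow\ \int r_k^2/v\,d\nu\qquad(N\to\infty).$$

Letting $k\to\infty$ completes the proof. ∎

## D Asymptotic normality (Theorem 3)

The ratios $x,y$ are bounded above and below and tend to one in probability. The $L^2$ norms under $P$ and $P_0$ are thus uniformly equivalent, as are the two norms on $\mathbb H$. By Bayes' formula, conditional expectations under $P_0$ converge strongly in $L^2(P)$ to those under $P$. Hence

$$h_n\to h^*\text{ in }\mathbb H\quad\Longrightarrow\quad\mathsf S_0(h_n/G_0)\to\mathsf S(h^*/G)\text{ in }L^2(P).\tag{11}$$

The proof of Theorem 2(ii) does not use the model, so it applies to the fits. Let $h_0^*$ solve $\mathsf V_0h=\phi$. For each coordinate and each $h'\in\mathbb H$,

$$\int h'\mathsf V_0(h_0^*-h^*)\,d\nu=E\Big[\frac{h'Y}{G}\Big\{\mathsf S(h^*/G)-\frac{\mathsf S_0(h^*/G_0)}{y}\Big\}\Big].$$

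By (10) and (11), this is $o(1)\|h'\|_{\mathbb H}$, uniformly in $h'$. Taking $h'$ to be that coordinate of $h_0^*-h^*$, and using (10) under $P_0$, shows that $h_0^*\to h^*$. The errors from the $k_n$ iterations and from truncation at $\ell_n$ also vanish. Thus $h_n\to h^*$ and $\mathsf I_n:=\int h_n\phi^\top d\nu\to\mathsf I$.

With $w=h_n/G_0$, Lemma 1 gives

$$\hat\beta-\beta=\mathsf I_n^{-1}\{(P_n-P)\mathsf S_0(w)+\mathsf R(w)\}.$$

Split each coordinate of $w$ according to whether its absolute value exceeds $\|w\|_p\,e_+^{-2/p}$. The large part has $L^2$ norm at most $\|w\|_p\,e_+^{1-2/p}$. Lemma 1 then bounds each coordinate of $\mathsf R(w)$ by $2B\|w\|_p\,e_-e_+^{1-2/p}$, which is $o(n^{-1/2})$. The result follows from (11), Chebyshev's inequality and the central limit theorem. ∎

## E Gaussian treatments (Theorem 4 and Proposition 1)

We again drop the index $0$. Assumption 2 holds with $\pi=1$. The noise $\xi$ is a function of $(\bar A,\bar L)$ and is standard normal under every regime. Also, $G$ is a constant multiple of $\exp(-|\omega(\bar a,\xi)|^2/2)$. Constants below may depend on the system and the target.

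**Upper bound.** For every $\gamma'>\gamma$, we have $|\omega(\bar a,\xi)|\le\gamma'|\xi|+C$ on $\mathcal A^*$. Thus, for bounded $h$ supported on $\mathcal A^*$ and $w=h/G$,

$$E|w|^p=\int|h|^pE_{\bar a}[G^{1-p}]\,d\nu<\infty\qquad\text{if }(p-1)\gamma^2<1 .$$

Taking $p=2$ shows that $\mathsf J$ is invertible when $\gamma<1$.

Fix a bounded $h\in\mathcal H$ and write $\alpha'=1-1/p$. The moment condition becomes $\alpha'<\alpha$.

If $\gamma\ge1$, then $p<2$. Put $t=n^{-1/2}+e_-$. Assign the weights with $|w|>t^{-2/p}$ to $w_1$ and the rest to $w_2$. The objective in (3) is $O(t^{2\alpha'})$.

If $\gamma<1$, take $p>2$. Assign the weights with $|w|>e_+^{-2/p}$ to $w_2$ and the rest to $w_3$. The objective is $O(n^{-1/2}+e_-e_+^{2\alpha'-1})$.

Since $t,e_+\ge n^{-1/2}$, letting $\alpha'\uparrow\alpha$ gives the upper bounds.

**Lower bound.** For large $R$, choose $\xi_R$ with $|\xi_R|\le R$ and $|\omega(\bar a,\xi_R)|\ge(\gamma-o(1))R$. By the Lipschitz property, this inequality holds uniformly over $\bar a\in\mathcal A^*$ and over the unit ball around $\xi_R$.

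That ball has Gaussian probability at least $q=C^{-1}e^{-(R+1)^2/2}$, for a suitable constant $C$. Let $j(\xi)\in[0,1]$ be the multiple of its indicator that has mean $q$. On the support of $j$, for $\bar a\in\mathcal A^*$, we have $G\le q^{\gamma^2-o(1)}$. It follows that

$$E_{\bar a}[1/G]\ge q^{1-\gamma^2+o(1)},\qquad E[j\,1\{\bar A\in\mathcal A^*\}]\le q^{1/\alpha-o(1)}.$$

Letting $q\to0$ in the first inequality shows that $\mathsf J=0$ when $\gamma>1$.

Fix $\alpha'>\alpha$. By the second inequality, there is $c_0>0$ such that, for every $t\in(0,1]$, the choice $q=c_0t^{2\alpha'}$ gives $E[j\,1\{\bar A\in\mathcal A^*\}]\le t^2$. Choose $b$ with $|b\cdot\phi|\le1$ and $c\cdot b>0$. For $z\in[0,1]$, the function

$$d=z\,(b\cdot\phi)\,j\,1\{\bar A\in\mathcal A^*\}$$

is compatible and satisfies $\psi(d)=c_0(c\cdot b)zt^{2\alpha'}$, $\|d\|_2\le zt$ and $\|d\|_1\le zt^2$. Apply (4) with the following choices, omitting the last two if $\delta=0$.

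| $(z,t)$ | Order of the lower bound on $\mathsf K_n$ |
|---|---|
| $(n^{-1/2},\,1)$ | $n^{-1/2}$ |
| $(1,\,n^{-1/2})$ | $n^{-\alpha'}$ |
| $(1,\,e_-)$ | $e_-^{2\alpha'}$ |
| $(e_-/e_+,\,e_+)$ | $e_-e_+^{2\alpha'-1}$ |

The third row matters only when $e_-\ge n^{-1/2}$, and $e_+\ge n^{-1/2}$ always holds. Letting $\alpha'\downarrow\alpha$ therefore loses only a factor $n^{o(1)}$. Theorem 1 now proves Theorem 4.

**Linear systems.** Put $\Omega=\Gamma\Gamma^\top$. Gaussian integration gives

$$E\exp\{|X-\Gamma\xi|^2/2\}=\det(I-\Omega)^{-1/2}\exp\{X^\top(I-\Omega)^{-1}X/2\}$$

for fixed $X$ when $\gamma<1$. The expectation is infinite for every $X$ when $\gamma\ge1$. Together with Theorem 2(i), this proves part (i).

Under the observational law, $X(\bar A)=\Gamma\xi+\omega\sim N(0,I+\Omega)$. The stabilized weight therefore has a finite second moment exactly when $\gamma<1$ and $\varphi_{I+\Omega}^2/\varphi_{I-\Omega}$ is integrable. This means $2(I+\Omega)^{-1}\succ(I-\Omega)^{-1}$, or equivalently $\gamma^2<1/3$. This proves part (ii).

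For part (iii), the range of $n$ is nontrivial only if $\gamma>0$; for $n=1$ the bound follows from (4) with $d=(b\cdot\phi)1\{\bar A\in\mathcal A^*\}$. Let $u$ be a leading left singular vector of $\Gamma$. Under each regime, $u\cdot\omega$ is normal with variance $\gamma^2$, so the median of $|u\cdot\omega|$ is at least $0.67\gamma$. Let $F$ be the event that $|u\cdot\omega|$ exceeds this regime-specific median.

The event $F$ has probability $1/2$ under every regime. Under the observational law, $u\cdot\omega$ is standard normal, so $P_0(F)\le e^{-\gamma^2/5}\le1/n$.

For $|b\cdot\phi|\le1$, apply (4) to $d=(b\cdot\phi)\,1_F\,1\{\bar A\in\mathcal A^*\}$. This gives $\mathsf K_n\ge D/2$, and Theorem 1 completes the proof. ∎
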